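# A Gap Theorem for Metric Subregularity of Smooth and Two-Sided Proximal Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that certain Hölder error bounds improve themselves to linear ones. Let $g$ be a mapping between Banach spaces with Lipschitz derivative and zero set $S$. A local bound $d(x,S)^p\le\tau\|g(x)\|$ with $p<2$ implies metric subregularity, with no assumption on $S$ or on the range of the derivative. The same holds for generalized equations whose graphs are approximated from both sides by convex cones, to order two and uniformly along the solution set. In Hilbert spaces, if $g'$ is $L$-Lipschitz, a bound $\|g(x)\|\ge c\,d(x,S)^2$ near a solution $a$ suffices when $c>3L/2$. If $g'(a)$ has closed range, then $c>L$ suffices, and this constant is optimal. We also determine the finite-dimensional closed convex cones $K$ for which the first implication extends to all such systems $g(x)\in K$. As an application, at a local minimizer of a $C^4$ function on a Banach space, a Łojasiewicz inequality with exponent below $3/4$ implies one with exponent $1/2$.

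*Keywords:* metric subregularity, Hölder error bound, prox-regularity, Łojasiewicz exponent

*MSC:* 49J53, 49J52, 90C31

## 1. Introduction

Metric subregularity is the standard hypothesis for fast convergence to nonisolated solutions, and Hölder error bounds are its standard substitute. The aim of this paper is to show that, for smooth equations, a whole range of these substitutes coincides with metric subregularity, and to find where that range ends.

Let $F$ be a closed multifunction between Banach spaces $X$ and $Y$, and let $S$ be the solution set of

$$\text{(GE)}\qquad b\in F(x).$$

For $p\ge1$, we say that (GE) has an *error bound of order $p$* at $a\in S$ if, for some $\tau>0$,

$$d(x,S)^p\le\tau\,d(b,F(x))\quad\text{on a neighborhood of }a. \tag{1.1}$$

Order $1$ is metric subregularity. Order $p$ is also called Hölder metric subregularity with exponent $1/p$ (cf. [10, 11]).

Our starting point is a theorem of Robinson–Ursescu type due to Zheng and Ng [16, Theorem 4.1].

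**Result I.** *Let $X,Y$ be Hilbert spaces and let $F$ be prox-regular at $(a,b)$ with constants $\sigma,\delta$. If $B(b,\beta)\subset F(B(a,\gamma))$ for one pair $\gamma\in(0,\delta/3)$, $\beta\in(0,\delta)$ with $\beta>\sigma(4\gamma^2+\beta^2)$, then $F$ is metrically regular at $(a,b)$.*

Thus a covering estimate which beats the second-order error is automatically linear. The characterizations of metric subregularity in [16, Section 5] are of a different kind, since each asks for a uniform linear estimate on derivatives or coderivatives. This suggests the following question: *does an error bound which beats the second-order error imply metric subregularity?*

For an isolated solution of a smooth equation, Taylor's formula gives a positive answer. In general, however, $S$ is an unknown closed set, $d(x,S)$ may be much smaller than $\|x-a\|$, and the derivative is not known to have closed range. We obtain the following answers.

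**(A)** For an equation $g(x)=0$ between Banach spaces with $\nu$-Hölder derivative, $0<\nu\le1$, every error bound of order $p<1+\nu$ implies metric subregularity. The result holds for arbitrary concave moduli of continuity, and for generalized equations satisfying a two-sided form of prox-regularity (Section 3).

**(B)** Let $X,Y$ be Hilbert spaces and let $g'$ be $L$-Lipschitz. If metric subregularity fails at $a$, then

$$\liminf_{x\to a,\ x\notin S}\frac{\|g(x)\|}{d(x,S)^2}\le\frac{3L}2 .$$

When $g'(a)$ has closed range, in particular in finite dimensions, the bound is $L$, and it is attained (Section 4).

**(C)** The gap survives the addition of one smooth inequality, but not of two. In particular, it fails for general prox-regular equations. For polyhedral and complementarity systems with Lipschitz derivatives, it survives on an open dense set of solutions (Section 5).

**(D)** At a local minimizer of a function with Lipschitz third derivative on a Banach space, growth of order less than four implies quadratic growth. In Hilbert spaces, if the gradient method reduces the function values at the rate $o(k^{-2})$ uniformly near the minimizer, then it converges linearly (Section 6).

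The closest earlier results that we know start from the optimal exponent. Behling and Iusem [2] showed that the solution set of a smooth subregular equation in finite dimensions is a manifold. The Morse–Bott property was derived from the Łojasiewicz exponent $1/2$ by Feehan [6], at critical points of analytic functions under a Fredholm hypothesis, and by Rebjock and Boumal [13], at minimizers of $C^2$ functions in finite dimensions. Here the optimal exponent is a conclusion.

The Levenberg–Marquardt method has been analyzed under Hölder error bounds [1, 14] in order to weaken the linear bound used in [15]. By (A), nothing is weakened as long as the order is below $1+\nu$. By (D), the fourth-order growth studied in [4] is the first degenerate case that a smooth function can exhibit.

## 2. Preliminaries

All spaces are real, $B(a,r)$ is an open ball, and $t_+=\max\{t,0\}$. A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. Throughout we put $\psi(t):=t\,\omega(t)$. Both functions are nondecreasing, and

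$$\omega(\lambda t)\le\lambda\omega(t),\qquad\psi(\lambda t)\le\lambda^2\psi(t)\qquad\forall\lambda\ge1. \tag{2.1}$$

A Fréchet differentiable mapping $g$ is of class $C^{1,\omega}$ on a ball if $\|g'(x)-g'(u)\|\le\omega(\|x-u\|)$ there. In this case

$$\|g(x)-g(u)-g'(u)(x-u)\|\le\psi(\|x-u\|). \tag{2.2}$$

A *residual* at $a$ is a continuous function $\varphi\ge0$, defined near $a$, with $\varphi(a)=0$. Its zero set is denoted by $S$. We say that $\varphi$ has a *linear error bound* at $a$ if $d(\cdot,S)\le\tau\varphi$ near $a$ for some $\tau>0$. Put

$$\Lambda_\omega(\varphi,a):=\liminf_{x\to a,\ x\notin S}\frac{\varphi(x)}{\psi(d(x,S))}.$$

Such limits are understood to be $+\infty$ when $a\in\operatorname{int}S$. A linear error bound implies $\Lambda_\omega(\varphi,a)=+\infty$. By (2.1), for $C,t>0$ and $\theta\in(0,1]$,

$$C\psi(d(x,S))\le\varphi(x)<C\theta^2\psi(t)\quad\Longrightarrow\quad d(x,S)<\theta t. \tag{2.3}$$

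The next lemma replaces spectral theory in Banach spaces. The use of a geometric mean is borrowed from real interpolation (cf. [3]).

**Lemma 2.1.** *Let $p\ge0$ be a continuous sublinear function on a Banach space $X$. Put $Z:=p^{-1}(0)$ and $G(h):=(\|h\|\,p(h))^{1/2}$. Let $s_0>0$ and $q\in(0,1)$, and suppose that every $h$ with $p(h)<s_0\|h\|$ can be written as $h_1+h_2$ with*

$$G(h_1)+G(h_2)\le qG(h).$$

*Then*

$$s_0\,d(h,Z)^2\le\|h\|\,p(h)\qquad\forall h\in X. \tag{2.4}$$

*If $p$ is a seminorm, then $s_0\,d(h,Z)\le p(h)$ for all $h$.*

**Proof.** Call a vector $v$ *flat* if $p(v)<s_0\|v\|$. A flat vector satisfies $p(v)\le\sqrt{s_0}\,G(v)$. Every other vector satisfies $\|v\|\le G(v)/\sqrt{s_0}$.

Start from $h$ and, in each round, split every flat summand according to the hypothesis. After $n$ rounds, the sum of $G$ over all summands is at most $G(h)$, and its sum over the flat summands is at most $q^nG(h)$. The sum $k$ of the flat summands therefore satisfies

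$$\|h-k\|\le G(h)/\sqrt{s_0},\qquad p(k)\le\sqrt{s_0}\,q^nG(h).$$

In particular, $p(k)$ and $G(k)$ can be made arbitrarily small.

Given $\varepsilon>0$, repeat this construction to obtain $k_0=h,k_1,k_2,\dots$ with

$$\|k_{j+1}-k_j\|\le G(k_j)/\sqrt{s_0},\qquad\max\{p(k_{j+1}),G(k_{j+1})\}\le2^{-j-1}\varepsilon .$$

This sequence converges to a point of $Z$ within distance $(G(h)+\varepsilon)/\sqrt{s_0}$ of $h$, which proves (2.4). If $p$ is a seminorm, apply (2.4) to $h-z$ and take the infimum over $z\in Z$. ∎

We also use the following special case of Ioffe's criterion (cf. [9]).

**Lemma 2.2.** *Let $\varphi$ be a residual at a point $a$ of a Banach space. If, for some $\eta>0$, $\varphi$ is Fréchet differentiable with $\|\varphi'(x)\|\ge\eta$ at every $x\notin S$ near $a$, then $\varphi$ has a linear error bound at $a$.*

## 3. The gap theorem in Banach spaces

We first state the main result for residuals. As in [16, Definition 3.1(c)], approximations are required only at solutions.

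**Theorem 3.1.** *Let $X$ be a Banach space and let $\varphi$ be a residual at $a$ whose domain contains $B(a,\rho)$. Suppose that for each $u\in S\cap B(a,\rho)$ there is a continuous sublinear function $p_u\ge0$ such that*

$$|\varphi(x)-p_u(x-u)|\le\psi(\|x-u\|)\qquad\forall x\in B(a,\rho). \tag{3.1}$$

*If $\varphi(x)\ge500\,\psi(d(x,S))$ for all $x\in B(a,\rho)$, then*

$$\varphi(x)\ge\tfrac34\,\omega(\rho)\,d(x,S)\qquad\forall x\in B(a,\rho/8).$$

*Consequently, (3.1) and $\Lambda_\omega(\varphi,a)>500$ imply a linear error bound at $a$.*

**Proof.** *Step 1.* Let $u\in S\cap B(a,\rho/2)$. We claim that

$$p_u(w)\le\psi(\|w\|),\quad p_u(-w)\le7\psi(\|w\|)\qquad\text{if }u+w\in S,\ \|w\|<\rho/2. \tag{3.2}$$

The first inequality is (3.1) at $x=u+w$. In the same way, $p_{u+w}(-w)\le\psi(\|w\|)$. Hence

$$\varphi(u-w)\le p_{u+w}(-2w)+\psi(2\|w\|)\le6\psi(\|w\|),$$

and (3.1) at $x=u-w$ gives the second inequality.

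*Step 2.* For the same $u$, we verify the hypothesis of Lemma 2.1 with $p=p_u$ and $s_0:=15\,\omega(\rho/4)$. It suffices to consider a unit vector $h$ with $0<s:=p_u(h)<s_0$.

Choose $t\in(0,\rho/4)$ with $15\,\omega(t)=s$. Then

$$\varphi(u+th)\le ts+\psi(t)=16\psi(t)<20\psi(t).$$

By (2.3) with $\theta=1/5$, there is $h_1$ such that $\|h-h_1\|<1/5$ and $u+th_1\in S$. Since $\psi(t\|h_1\|)\le\frac{36}{25}\psi(t)\le ts/10$, (3.2) gives

$$p_u(h_1)\le\frac s{10},\qquad p_u(h-h_1)\le s+\frac{7s}{10}.$$

Therefore

$$G(h_1)+G(h-h_1)\le\big(\sqrt{0.12}+\sqrt{0.34}\big)\sqrt s\le0.93\,G(h).$$

With $Z_u:=p_u^{-1}(0)$, Lemma 2.1 yields

$$s_0\,d(h,Z_u)^2\le\|h\|\,p_u(h)\qquad\forall h\in X,\ u\in S\cap B(a,\rho/2). \tag{3.3}$$

*Step 3.* Let $x\in B(a,\rho/8)$ with $d:=d(x,S)>0$. Take $u\in S$ such that $h:=x-u$ satisfies $\|h\|\le2d<\rho/4$. Then $u\in B(a,\rho/2)$.

Let $z\in Z_u$ with $\|h-z\|\le\|h\|$. Then $u+z\in B(a,\rho)$ and $\varphi(u+z)\le\psi(\|z\|)$. So $d(u+z,S)\le\|z\|/20$ by (2.3), and

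$$d\le\|h-z\|+\frac{\|z\|}{20}\le\frac{21}{20}\|h-z\|+\frac d{10}.$$

Since $0\in Z_u$, this shows that $d(h,Z_u)\ge6d/7$. By (3.3), $p_u(h)\ge\frac{18}{49}s_0d\ge5\,\omega(\rho/4)\,d$. Finally,

$$\varphi(x)\ge p_u(h)-\psi(\|h\|)\ge3\,\omega(\rho/4)\,d\ge\tfrac34\,\omega(\rho)\,d.\qquad∎$$

**Theorem 3.2.** *Let $X,Y$ be Banach spaces and let $g$ be of class $C^{1,\omega}$ near $a$, with $g(a)=0$. The following are equivalent.*

*(i) The equation $g(x)=0$ is metrically subregular at $a$.*

*(ii) $\Lambda_\omega(\|g\|,a)>500$.*

*In particular, if $g'$ is $\nu$-Hölder near $a$ with $0<\nu\le1$, then an error bound of order $p<1+\nu$ implies (i).*

*Under (i), $g'(a)$ has closed range. If moreover $X,Y$ are Hilbert spaces, then near $a$ the set $S$ is a $C^1$ submanifold whose tangent space at $a$ is $\ker g'(a)$.*

**Proof.** By (2.2), $\varphi=\|g\|$ satisfies (3.1) with $p_u(h)=\|g'(u)h\|$. Theorem 3.1 gives the equivalence, and $\omega(t)=Lt^\nu$ gives the statement on orders. Step 2 and the last assertion of Lemma 2.1 give $s_0\,d(h,\ker g'(a))\le\|g'(a)h\|$ for all $h$. Hence the range is closed.

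In the Hilbert case, let $\Pi$ be the orthogonal projection onto this range. Suppose that $x$ is near $a$ and $\Pi g(x)=0$. Take $u\in S$ with $\|x-u\|\le2d(x,S)$. Since $(I-\Pi)g'(a)=0$,

$$\|g(x)\|=\|(I-\Pi)(g(x)-g(u))\|\le2\tau\,\omega(3\|x-a\|)\,\|g(x)\|.$$

Hence $g(x)=0$. Thus $S$ is locally the zero set of the submersion $\Pi g$. ∎

We now turn to multifunctions. We give $X\times Y$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$.

**Definition 3.1.** (GE) is *two-sided $\omega$-regular* at $a\in S$ if there are $\rho>0$ and nonempty closed convex cones $K_u\subset X\times Y$, $u\in S\cap B(a,\rho)$, such that

$$\big|d((x,b),\operatorname{Gr}(F))-d((x-u,0),K_u)\big|\le\psi(\|x-u\|)\qquad\forall x\in B(a,\rho).$$

When $\omega$ is linear, we call (GE) *two-sided proximal* at $a$.

Prox-regularity in the sense of [16] provides one half of this estimate, namely the upper bound on $d((x-u,0),K_u)$, with $\omega$ linear and $K_u$ the Clarke tangent cone to $\operatorname{Gr}(F)$ at $(u,b)$.

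**Theorem 3.3.** *Let $F$ be a closed multifunction between Banach spaces, and let (GE) be two-sided $\omega$-regular at $a$. Then (GE) is metrically subregular at $a$ if and only if*

$$d(b,F(x))\ge2000\,\psi(d(x,S))\quad\text{for all }x\text{ near }a.$$

*In particular, a two-sided proximal generalized equation with an error bound of order $p<2$ at $a$ is metrically subregular at $a$.*

**Proof.** Necessity is clear. For sufficiency, note that $\varphi(x):=d((x,b),\operatorname{Gr}(F))$ has zero set $S$ and satisfies (3.1) with $p_u(h)=d((h,0),K_u)$.

Let $x$ be near $a$, let $d:=d(x,S)$, and let $(x',y')\in\operatorname{Gr}(F)$. If $\|x'-x\|\ge d/2$, then $\|x'-x\|\ge500\psi(d)$, because $d$ is small. Otherwise $d(x',S)\ge d/2$, and

$$\|y'-b\|\ge2000\,\psi(d/2)\ge500\,\psi(d).$$

Thus $\varphi\ge500\,\psi(d(\cdot,S))$ near $a$. Since $\varphi(x)\le d(b,F(x))$, Theorem 3.1 gives the conclusion. ∎

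**Remark.** Prox-regularity alone is not enough, as the convex multifunction $F(x)=[|x|^{3/2},+\infty)$ with $b=0$ shows. For every modulus, the threshold $\psi$ is correct up to the numerical constant. Indeed, $g(x)=\int_0^{x_+}\omega$ is of class $C^{1,\omega}$ on $\mathbb R$ and satisfies $g\ge\frac12\psi(d(\cdot,S))$, but it is not subregular at $0$.

The next example shows that there is no second gap above order two.

**Example 3.1.** For integers $j\ge k\ge1$, let $g(x,z)=(z(z-x^k),\,x^jz)$ on $\mathbb R^2$. Then $S=\{z=0\}$. If $|x|^k\le|z|/2$, then $\|g\|\ge z^2/2$. Otherwise $\|g\|\ge|z|(|z|/2)^{j/k}$. So there is an error bound of order $1+j/k$ at the origin, and the curve $z=x^k$ excludes every smaller order.

## 4. The critical constant in Hilbert spaces

In this section $X$ and $Y$ are Hilbert spaces.

**Theorem 4.1.** *Let $g(a)=0$, let $g'$ be $L$-Lipschitz near $a$ with $L>0$, and put*

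$$c(g,a):=\liminf_{x\to a,\ x\notin S}\frac{\|g(x)\|}{d(x,S)^2}.$$

*The following are equivalent.*

*(i) The equation $g(x)=0$ is metrically subregular at $a$.*

*(ii) $c(g,a)>3L/2$.*

*(iii) $c(g,a)>L$ and $g'(a)$ has closed range.*

*In (iii), the strict inequality cannot be replaced by $c(g,a)\ge L$.*

The proof uses two lemmas. The first is a form of the exterior ball property behind prox-regularity.

**Lemma 4.1.** *Let $k:B(0,\delta)\to Y$ have a $1$-Lipschitz derivative and zero set $Z\ni0$. Let $v\in B(0,\delta)$, $\|y\|=1$ and $w:=k'(v)^*y$. Then*

$$d(v+w,Z)^2\ge2\langle y,k(v)\rangle+\|w\|^2.$$

**Proof.** For $u\in Z$, Taylor's formula gives

$$0\ge\langle y,k(v)\rangle+\langle w,u-v\rangle-\tfrac12\|u-v\|^2.$$

Completing the square yields $\|u-v-w\|^2\ge2\langle y,k(v)\rangle+\|w\|^2$. ∎

The second lemma produces the exact constant. Its proof follows the gradient of $\|k\|$ upward, away from the solutions.

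**Lemma 4.2.** *In the setting of Lemma 4.1, suppose that $k'(0)=0$ and that, for some $\beta>1$,*

$$\|k(v)\|\ge\beta^2d(v,Z)^2\qquad\forall v\in B(0,\delta/2).$$

*Then $k$ vanishes on $B(0,(1-1/\beta)\delta/4)$.*

**Proof.** Suppose that $k(v_0)\ne0$ for some $v_0$ in that ball. Define

$$v_{j+1}:=v_j+k'(v_j)^*\frac{k(v_j)}{\|k(v_j)\|},\qquad r_j:=(2\|k(v_j)\|)^{1/2},\qquad s_j:=\|v_{j+1}-v_j\|.$$

Since $k(0)=0$ and $k'(0)=0$, we have $r_j\le\|v_j\|$ and $s_j\le\|v_j\|$ whenever these quantities are defined.

We show by induction that $\|v_j\|<\delta/4$ and $r_j>0$. If this holds up to index $j$, then $\|v_{j+1}\|<\delta/2$. The hypothesis and Lemma 4.1 give

$$r_{j+1}^2\ge2\beta^2d(v_{j+1},Z)^2\ge2\beta^2(r_j^2+s_j^2)\ge\beta^2(r_j+s_j)^2. \tag{4.1}$$

Thus $r_{j+1}>0$, and $\beta s_i\le r_{i+1}-r_i$ for all $i\le j$. Summing these inequalities, we get

$$\|v_{j+1}\|\le\|v_0\|+r_{j+1}/\beta\le\|v_0\|+\|v_{j+1}\|/\beta .$$

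Hence $\|v_{j+1}\|<\delta/4$, which closes the induction.

By (4.1), $\beta^jr_0\le r_j\le\|v_j\|<\delta/4$ for all $j$. This is impossible. ∎

**Proof of Theorem 4.1.** We may assume that $a=0$ and $L=1$. Put $T:=g'(0)$. Statement (i) gives $c(g,0)=+\infty$, and hence (ii).

(ii)⇒(iii). Suppose that the range of $T$ is not closed. Then the spectrum of $TT^*$ contains arbitrarily small numbers $\lambda>0$. For such a $\lambda$, take unit vectors $y_n$ with $\|TT^*y_n-\lambda y_n\|\to0$, and put $w_n:=T^*y_n$. Then $\|w_n\|^2\to\lambda$ and $\|Tw_n\|\to\lambda$. If $\lambda$ is small and $n$ is large, Lemma 4.1 with $v=0$ and Taylor's formula give

$$d(w_n,S)^2\ge\|w_n\|^2,\qquad\|g(w_n)\|\le\|Tw_n\|+\tfrac12\|w_n\|^2.$$

Letting $n\to\infty$ and then $\lambda\to0$, we obtain $c(g,0)\le3/2$, a contradiction.

(iii)⇒(i). We use the Lyapunov–Schmidt reduction. Let $N:=\ker T$, let $\Pi$ be the orthogonal projection onto $T(X)$, and let $Q:=I-\Pi$. By the implicit function theorem, the solutions of $\Pi g(x)=0$ near $0$ are the points

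$$\Phi(v)=v+\chi(v),\qquad v\in N\text{ near }0.$$

Here $\chi$ takes values in $N^\perp$, $\chi(0)=0$, $\chi'(0)=0$, and $\chi'$ is Lipschitz.

Put $k:=g\circ\Phi=Qg\circ\Phi$, and let $Z$ be its zero set. Then $k(0)=0$, $k'(0)=0$, and

$$k'(v)-k'(w)=Q\big(g'(\Phi(v))-g'(\Phi(w))\big)\Phi'(v)+Qg'(\Phi(w))\big(\chi'(v)-\chi'(w)\big).$$

As $v,w\to0$, we have $\|\Phi'(v)\|\le1+o(1)$ and $\|Qg'(\Phi(w))\|\to0$. Fix numbers $1<\ell<c<c(g,0)$. It follows that $k'$ is $\ell$-Lipschitz near $0$.

Near $0$, the set $S$ coincides with $\Phi(Z)$, and $\|\Phi(v)-\Phi(w)\|\ge\|v-w\|$. Hence $\|k(v)\|\ge c\,d(v,Z)^2$ near $0$. Lemma 4.2, applied to $k/\ell$ with $\beta^2=c/\ell$, shows that $k$ vanishes near $0$.

Therefore $S$ is locally the zero set of $\Pi g$, whose derivative at $0$ maps onto $T(X)$. The Lyusternik–Graves theorem [5] now gives $d(x,S)\le\tau\|\Pi g(x)\|\le\tau\|g(x)\|$ near $0$.

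For the last assertion, take $g(x_1,x_2)=x_1x_2$. Here $L=1$ and $d(x,S)=\min\{|x_1|,|x_2|\}$, so $c(g,0)=1$. Metric subregularity fails along the diagonal. ∎

**Remark.** We do not know whether the closed range condition can be removed from (iii). Without it, the critical constant lies between $L$ and $3L/2$.

## 5. Systems with inequalities

Theorem 3.1 does not directly cover an inequality which is inactive at some solutions near $a$. One such inequality can nevertheless be allowed.

**Theorem 5.1.** *Let $X,Y$ be Banach spaces. Let $g$ (with values in $Y$) and $f$ (with values in $\mathbb R$) be of class $C^{1,\omega}$ near a solution $a$ of*

$$g(x)=0,\qquad f(x)\le0.$$

*If $\varphi:=\|g\|+f_+$ satisfies $\Lambda_\omega(\varphi,a)=+\infty$, then $\varphi$ has a linear error bound at $a$.*

**Proof.** Choose $\rho,M>0$ such that, on $B(a,\rho)$, the smoothness assumptions hold, $\|f'\|\le M$, and $\varphi\ge500\,\psi(d(\cdot,S))$. For $u\in S\cap B(a,\rho/2)$, put

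$$N_u:=\ker g'(u),\qquad s(u):=\|f'(u)|_{N_u}\|.$$

*Step 1.* We repeat Step 2 of the proof of Theorem 3.1 for the seminorm $h\mapsto\|g'(u)h\|$. It satisfies (3.2) by (2.2). Replacing $h$ by $-h$ if necessary, we may assume that $f'(u)h\le0$. Then $\varphi(u+th)\le17\psi(t)<20\psi(t)$, and the rest of that step is unchanged. With $\kappa:=1/(15\,\omega(\rho/4))$, Lemma 2.1 gives

$$d(h,N_u)\le\kappa\|g'(u)h\|\qquad\forall h\in X. \tag{5.1}$$

Approximating $h$ by elements of $N_u$, we deduce that

$$|f'(u)h|\le s(u)\|h\|+2M\kappa\|g'(u)h\|\qquad\forall h\in X. \tag{5.2}$$

*Step 2.* Put $A:=16(1+2M\kappa)$. Choose $\rho_1\in(0,\rho]$ such that $\varphi\ge64(A+3)\psi(d(\cdot,S))$ on $B(a,\rho_1)$, and let $s_1:=A\,\omega(\rho_1/4)$. We claim that, if $u\in S\cap B(a,\rho_1/2)$ and $s:=s(u)<s_1$, then

$$f(u)+f'(u)z\le2A\,\psi(\|z\|)\qquad\forall z\in N_u. \tag{5.3}$$

This is clear if $s=0$. Otherwise, choose $t\in(0,\rho_1/4)$ with $A\omega(t)=s$, and a unit vector $e\in N_u$ with $f'(u)e\ge7s/8$. Then $\varphi(u+te)\le(A+2)\psi(t)$. By (2.3), there is $e'$ with $\|e'-e\|<1/8$ and $u+te'\in S$.

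We have $\psi(t\|e'\|)\le2\psi(t)$, and hence $\|g'(u)e'\|\le2\omega(t)$. Using (2.2), and (5.2) for $h=e'-e$, we get

$$0\ge f(u+te')\ge f(u)+\tfrac34st-2(1+2M\kappa)\psi(t)\ge f(u)+\tfrac12st .$$

So $f(u)+f'(u)z\le s(\|z\|-t/2)$ for $z\in N_u$. The right side is nonpositive if $\|z\|\le t/2$. Otherwise it is at most $A\omega(t)\|z\|\le2A\psi(\|z\|)$. This proves (5.3).

*Step 3.* Suppose that the linear error bound fails. Then there are points $x_n\to a$ with $d_n:=d(x_n,S)>0$ and $\varphi(x_n)=o(d_n)$. Take $u_n\in S$ with $\|x_n-u_n\|\le2d_n$. By (2.2) and (5.1), there are $z_n\in N_{u_n}$ such that

$$\|x_n-u_n-z_n\|=o(d_n),\qquad\big(f(u_n)+f'(u_n)z_n\big)_+=o(d_n).$$

If $s(u_n)\ge s_1$, we can change $z_n$ within $N_{u_n}$ by $o(d_n)$ so that $f(u_n)+f'(u_n)z_n\le0$. If $s(u_n)<s_1$, we use (5.3). In both cases

$$\varphi(u_n+z_n)\le(2A+2)\,\psi(\|z_n\|).$$

Since $\Lambda_\omega(\varphi,a)=+\infty$, (2.3) gives $d(u_n+z_n,S)=o(d_n)$. Hence $d_n=o(d_n)$, which is absurd. ∎

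Two inequalities destroy the gap completely.

**Example 5.1.** For positive integers $j,k$, consider the polynomial system

$$z\le0,\qquad x^{2j}(z+x^{2k})\le0$$

in $\mathbb R^2$. With $w:=z+x^{2k}$, the solution set is $\{w\le0\}$, and the distance to it is comparable to $w_+$ near the origin. Let $w>0$. If $x^{2k}\le w/2$, then $z\ge w/2$. Otherwise $x^{2j}w\ge(w/2)^{j/k}w$. Hence there is an error bound of order $1+j/k$, and the line $z=0$ excludes every smaller order. Every rational number greater than $1$ occurs in this way.

By a *half-subspace* we mean a closed half-space, bounded by a hyperplane through $0$, inside a linear subspace.

**Theorem 5.2.** *For a nonempty closed convex cone $K$ in a Euclidean space $Y$, the following are equivalent.*

*(i) For every mapping $g$ from a Banach space into $Y$ with locally Lipschitz derivative, and every solution $a$, an error bound of order $p<2$ for $0\in g(x)-K$ at $a$ implies metric subregularity at $a$.*

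*(ii) $K$ is a subspace or a half-subspace.*

**Proof.** Under (ii), the system consists of equations and at most one inequality. So (i) follows from Theorems 3.2 and 5.1.

Suppose that (ii) fails. Then the orthogonal complement $V$ of $K\cap(-K)$ in $\operatorname{span}K$ has dimension at least two, and it contains a relative interior point $e$ of $K$. Let $P\subset V$ be a two-dimensional subspace containing $e$. The cone $K\cap P$ is pointed and has interior in $P$. Hence $K\cap P=J(\mathbb R^2_-)$ for some linear isomorphism $J:\mathbb R^2\to P$.

For some $C>0$, we have $y+C\,d(y,K)\,e\in K$ for all $y\in P$. Thus $d(J\cdot,K)$ and $d(\cdot,\mathbb R^2_-)$ are comparable. Composing the mapping of Example 5.1, for $j<k$, with $J$ contradicts (i). ∎

For polyhedral systems the failure is confined to a nowhere dense set of solutions. The next result covers inequality, complementarity and Karush–Kuhn–Tucker systems.

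**Proposition 5.1.** *Let $K\subset\mathbb R^m$ be a finite union of convex polyhedra, and let $g$ map a Banach space into $\mathbb R^m$ with locally Lipschitz derivative. Suppose that, for some $p\in[1,2)$ and $\tau>0$, the bound $d(x,S)^p\le\tau d(g(x),K)$ holds on an open set $U$, where $S=g^{-1}(K)$. Then $0\in g(x)-K$ is metrically subregular at every point of a relatively open dense subset of $S\cap U$.*

**Proof.** Write $K=\bigcup_jP_j$, where $P_j=\{y:\ell_i(y)\le0\ \forall i\in I_j\}$ and the $\ell_i$ are finitely many affine functions. Let $I(u):=\{i:\ell_i(g(u))=0\}$. The points near which $I(\cdot)$ is constant on $S$ form a relatively open set. This set is dense, because in any nonempty relatively open subset of $S\cap U$, a point minimizing the cardinality of $I(u)$ belongs to it.

Let $a$ be such a point, and let $g(a)\in P_j$. Near $a$, the residual

$$\varphi_j(x):=\sum_{i\in I_j\cap I(a)}\ell_i(g(x))_+$$

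has zero set $S$. By Hoffman's error bound for linear inequalities [8], it is comparable to $d(g(x),P_j)$, which is at least $d(g(x),K)$. It satisfies (3.1) with a linear modulus and

$$p_u(h)=\sum_{i\in I_j\cap I(a)}\big((\ell_i\circ g)'(u)h\big)_+ .$$

By Theorem 3.1, $\varphi_j$ has a linear error bound at $a$. Near $a$, $d(g(x),K)$ is the minimum of $d(g(x),P_j)$ over these $j$, and the result follows. ∎

## 6. Growth conditions and rates of convergence

Let $a$ be a local minimizer of a real function $E$ on a Banach space $X$. We normalize $E(a)=0$, so that $E$ is a residual at $a$ with zero set $S$.

**Theorem 6.1.** *Suppose that $E$ has a Lipschitz third derivative near $a$, as is the case when $E$ is $C^4$. The following are equivalent.*

*(i) $E(x)\ge c\,d(x,S)^2$ near $a$, for some $c>0$.*

*(ii) $E(x)/d(x,S)^4\to+\infty$ as $x\to a$, $x\notin S$.*

*(iii) $\|E'(x)\|\ge c\,E(x)^{1/2}$ near $a$, for some $c>0$.*

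*(iv) $\|E'(x)\|\ge c\,E(x)^\theta$ near $a$, for some $c>0$ and $\theta\in(0,3/4)$.*

*If $X$ is a Hilbert space, these conditions imply that $S$ is a $C^1$ submanifold near $a$, with tangent space $\ker\nabla^2E(a)$ at $a$, and that $\nabla^2E(a)$ has closed range.*

**Proof.** (ii)⇒(i). We verify (3.1) for $\varphi=\sqrt E$. The estimate is of the kind underlying the sum-of-squares decomposition of Fefferman and Phong [7].

Choose $\rho$ such that $E\ge0$ and $E'''$ is Lipschitz on $B(a,3\rho)$. For $u\in S\cap B(a,\rho)$, we have $E'(u)=0$, and $p_u(h):=(\frac12E''(u)(h,h))^{1/2}$ is a continuous seminorm. For a unit vector $h$, write $\mu:=p_u(h)$ and $\gamma:=\frac16E'''(u)(h,h,h)$. There is $M>0$, independent of $u$ and $h$, such that $\mu\le M\rho$ and

$$|E(u+th)-\mu^2t^2-\gamma t^3|\le M^2t^4\qquad(|t|\le2\rho).$$

Nonnegativity of $E$ at $u\pm th$ gives $|\gamma|\le\mu^2/t+M^2t$ for $0<t\le\rho$. Taking $t=\mu/M$, or letting $t\to0$ if $\mu=0$, we get $|\gamma|\le2M\mu$. Hence, for $0\le t\le2\rho$,

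$$\mu^2t^2-2M\mu t^3-M^2t^4\le E(u+th)\le(\mu t+Mt^2)^2 .$$

When $\mu\ge3Mt$, the left side is at least $(\mu t-3Mt^2)^2$. So in all cases

$$\big|\sqrt{E(u+th)}-\mu t\big|\le3Mt^2 .$$

Thus (3.1) holds with $\omega(t)=3Mt$, and Theorem 3.1 gives (i).

(i)⇒(iii). Let $x\notin S$ be near $a$, let $d:=d(x,S)$, and take $u\in S$ with $\|x-u\|\le2d$. Taylor's formula at $u$ and (i) give

$$E'(x)(x-u)=2E(x)+O(d^3)\ge E(x).$$

Hence $\|E'(x)\|\ge E(x)/(2d)\ge\frac12\sqrt{cE(x)}$.

The implication (iii)⇒(iv) is trivial. For (iv)⇒(ii), apply Lemma 2.2 to $E^{1-\theta}$ and note that $1/(1-\theta)<4$.

Finally, in a Hilbert space, (i) and (iii) show that the equation $\nabla E(x)=0$ has solution set $S$ near $a$ and is metrically subregular at $a$. The last assertion follows from Theorem 3.2. ∎

Now let $X$ be a Hilbert space. Fix $\alpha>0$ and a closed ball $D$ centered at $a$ on which $E\ge0$ and $\nabla E$ is $(1/\alpha)$-Lipschitz. Consider the gradient method

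$$x_{k+1}=x_k-\alpha\nabla E(x_k).$$

We call a sequence $(e_k)$ a *uniform rate* at $a$ if, for all $x_0$ in some neighborhood of $a$, the iterates remain in $D$ and satisfy $E(x_k)\le e_k$ for every $k$.

**Corollary 6.1.** *Let $X$ be a Hilbert space and let $E$ be as in Theorem 6.1. If the gradient method has a uniform rate $e_k=o(k^{-2})$ at $a$, then it has a uniform rate $Cq^k$ at $a$ with $q\in(0,1)$.*

**Proof.** For consecutive iterates in $D$, we have

$$\|x_{k+1}-x_k\|^2\le2\alpha\big(E(x_k)-E(x_{k+1})\big). \tag{6.1}$$

By the Cauchy–Schwarz inequality, the path from $x_k$ to $x_l$ has length at most $(2\alpha(l-k)E(x_k))^{1/2}$. Summing over dyadic blocks, the whole path after $x_k$, $k\ge1$, has length at most

$$\varepsilon_k:=\sum_{i\ge0}\big(2\alpha\,2^ik\,e_{2^ik}\big)^{1/2}=o(k^{-1/2}).$$

So the iterates converge to a zero of $E$, and

$$d:=d(x_0,S)\le(2\alpha kE(x_0))^{1/2}+\varepsilon_k\qquad\forall k\ge1.$$

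Fix $\eta>0$ and, for $d>0$, take $k=\lceil\eta/d^2\rceil$. When $d$ is small, $\varepsilon_k\le d/2$ and $k\le2\eta/d^2$. It follows that $E(x_0)\ge d^4/(16\alpha\eta)$. Since $\eta$ is arbitrary, condition (ii) of Theorem 6.1 holds, and therefore so does (iii).

The rest is the classical argument of Polyak [12]. Decrease $c$ in (iii) so that $q:=1-\alpha c^2/2>0$. One step at most doubles the distance to $a$. Thus, while the iterates lie in a sufficiently small ball about $a$, (6.1) and (iii) give

$$E(x_{k+1})\le qE(x_k),\qquad\|x_{k+1}-x_k\|\le(2\alpha q^kE(x_0))^{1/2}.$$

The sum of these step lengths is $O(\sqrt{E(x_0)})$. Hence the iterates never leave that ball if $x_0$ is close enough to $a$. ∎

**Remark.** The function $E(x)=x^4$ shows that the order $4$, the exponent $3/4$ and the rate $k^{-2}$ are all critical. The functions $|x|^{3+\nu}$, $0<\nu<1$, show that a Hölder continuous third derivative would not suffice.
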